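\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\title{Constant-Query Testing of Shallow Quantum Circuits:\\ Known Geometry, Relaxed Depth}
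\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that shallowness of an $n$-qubit process can be tested, in a relaxed sense, with a number of queries independent of $n$. The qubits lie on a known graph of bounded degree, the gates are arbitrary, and distance is measured between Choi states. For every constant $d$ there is a larger constant $d'$ such that depth-$d$ circuits can be distinguished from processes that are $\eps$-far from all depth-$d'$ circuits with one discarded ancilla per qubit, using
\begin{enumerate}
\item $O(1/\eps)$ queries to a unitary and its inverse; or
\item $O(1/\eps^2)$ non-adaptive queries to an arbitrary channel.
\end{enumerate}
Both bounds are optimal for large $n$. On a path, the ancillas can be removed at the cost of a constant factor. On any bounded-degree graph they can be removed in the first model with $O(n^\gamma+1/\eps)$ queries, for every $\gamma>0$, where $d'$ now depends on $\gamma$. If there is no gap between $d$ and $d'$, or if the graph is unknown, then $\Omega(n^{1/4})$ queries are necessary already for $d=1$. The proofs combine influences of qubits with a version of the product test for subspaces.
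\end{abstract}

\section{Introduction}

A property tester for quantum dynamics is most useful when its cost does not grow with the size of the device. Quantum $k$-juntas, the unitaries that act on only $k$ of their $n$ qubits, are a basic example: Chen, Nadimpalli, and Yuen~\cite{CNY} test them with $\widetilde O(\sqrt k)$ queries, whatever $n$ is. A junta, however, leaves almost the whole device idle. In a shallow circuit all the qubits evolve at once. What is small is the \emph{light cone} of each qubit: for every single-qubit Pauli operator $P$, the unitary $UPU^\dagger$ is a junta on nearby qubits.

Such a circuit has $\Theta(n)$ continuous parameters, and the known algorithms for learning or verifying it use $\mathrm{poly}(n)$ queries~\cite{HLB}. We ask whether it can be tested at a cost independent of $n$. Our distance is the one used for juntas, the normalized Frobenius distance up to a phase, extended to channels in Section~\ref{sec:dist}. It is a distance between entire $n$-qubit processes, so one wrong gate can make it large, and so can an error of order $1/\sqrt n$ in every gate.

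\begin{problem}[Testing shallow circuits]\label{prob}
Let $G$ be a known connected graph on $n$ qubits, and let $d\le d'$. Given oracle access to a process, accept if it is a depth-$d$ circuit on $G$, and reject if it is $\eps$-far from every depth-$d'$ circuit on $G$, in each case with probability at least $9/10$. In the version \emph{with ancillas}, the depth-$d'$ circuits may use one extra qubit per vertex, which starts in $\ket0$ and is discarded at the end.
\end{problem}

Our main result is that constantly many queries suffice, even for a noisy device that cannot be run backwards.

\begin{theorem}[Informal version of Theorems~\ref{thm:inverse}, \ref{thm:forward} and~\ref{thm:eps}]
Fix $d$ and a bound on the degree of $G$. For a suitable constant $d'$, Problem~\ref{prob} with ancillas can be solved with $O(1/\eps)$ queries to a unitary and its inverse, or with $O(1/\eps^2)$ non-adaptive queries to an arbitrary channel. Both bounds are optimal for large $n$.
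\end{theorem}

On a $D$-dimensional grid, the cost of the first tester does not depend on the depth either. For every $r$, it uses $O(D/\eps)$ queries, accepts all unitaries with light cones of radius $r$, and rejects unitaries that are $\eps$-far from all circuits with ancillas made of $D+1$ layers of gates of diameter $O(D^2r)$. A tolerant version accepts at distance $\Omega(\eps/D)$ as well.

Our second result removes the ancillas.

\begin{theorem}[Informal version of Theorems~\ref{thm:path} and~\ref{thm:general}]
Fix $d$. On a path, both bounds above hold without ancillas. On any bounded-degree graph and for every $\gamma>0$, Problem~\ref{prob} without ancillas can be solved with $O(n^\gamma+1/\eps)$ queries to a unitary and its inverse, for a constant $d'$ that depends on $\gamma$.
\end{theorem}

Finally, neither the gap nor the knowledge of $G$ can be given up.

\begin{theorem}[Informal version of Theorems~\ref{thm:gap} and~\ref{thm:unknown}]
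For a small constant $\eps$, the case $d=d'=1$ without ancillas needs $\Omega(n^{1/4})$ queries on a path. If gates may join any two qubits, then $\Omega(n^{1/4})$ queries are needed for $d=1$ and every constant $d'$, with or without ancillas. Both bounds allow inverse queries.
\end{theorem}

\paragraph{Organization.} After the preliminaries in Section~\ref{sec:prelim}, we give the tester with inverse queries in Section~\ref{sec:inverse} and the tester for channels in Section~\ref{sec:forward}. Section~\ref{sec:ancilla} removes the ancillas, and Section~\ref{sec:lower} contains the lower bounds.

\subsection{Related Work}

Table~\ref{tab} compares our bounds with those for juntas.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
 & Unitary and inverse & Channel & Source\\ \midrule
$k$-juntas & $\Theta(\sqrt k/\eps)$ & $\Theta(k/(\eps^2\log k))$ & \cite{CNY,BGY}\\
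Depth $d$ vs.\ $d'$, with ancillas & $\Theta(1/\eps)$ & $\Theta(1/\eps^2)$ & Thms.~\ref{thm:inverse}, \ref{thm:forward}, \ref{thm:eps}\\
\quad no ancillas, on a path & $\Theta(1/\eps)$ & $\Theta(1/\eps^2)$ & Thms.~\ref{thm:path}, \ref{thm:eps}\\
\quad no ancillas & $O(n^\gamma+1/\eps)$ & & Thm.~\ref{thm:general}\\
No gap, or unknown graph & $\Omega(n^{1/4})$ & $\Omega(n^{1/4})$ & Thms.~\ref{thm:gap}, \ref{thm:unknown}\\ \bottomrule
\end{tabular}
\caption{Query complexities. The middle rows assume a known bounded-degree graph, constant $d$, and a sufficiently large constant $d'$. The last row has $d=1$. See \cite{BGY} for the distances and parameter ranges of the first row.}\label{tab}
\end{table}

\paragraph{Testing Quantum Juntas.} Montanaro and Osborne~\cite{MO} defined the influence of a qubit, and Wang~\cite{Wang} gave a junta tester for unitaries. The bounds of \cite{CNY} were recently made tight by Bao, Gao, and Yao~\cite{BGY}, who also treat channels.

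\paragraph{Testing Product Structure.} Harrow and Montanaro~\cite{HM} test product states and product unitaries, for a known partition, at a cost independent of $n$. This covers a single layer of gates in known positions. Soleimanifar and Wright~\cite{SW} gave an inductive analysis of that test, which we adapt. They also ran the rank test of O'Donnell and Wright~\cite{OW} on many cuts at once to test matrix product states, and showed that $\Omega(\sqrt n)$ copies are needed there. We know of no earlier tester with cost independent of $n$ for circuits of two or more layers of arbitrary gates.

\paragraph{Learning Shallow Circuits.} Huang et al.~\cite{HLB} learn a shallow circuit, and verify the result, from polynomially many samples. Their general hypothesis is a deeper circuit with $n$ ancillas, which is the relaxation in Problem~\ref{prob}. For a \emph{finite} gate set and a fixed geometry they learn with $O(1)$ queries. Schuster, Haferkamp, and Huang~\cite{SHH} showed that circuits of polylogarithmic depth can look Haar-random to algorithms without inverse queries.

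\paragraph{Quantum Cellular Automata.} Unitaries with bounded light cones are called quantum cellular automata. Arrighi, Nesme, and Werner~\cite{ANW} showed that $U\otimes U^\dagger$ is then a shallow circuit, by an identity that is also central to \cite{HLB} and to this paper. Gross et al.~\cite{GNVW} classified the one-dimensional automata. Ranard, Walter, and Witteveen~\cite{RWW} round approximate one-dimensional automata to exact ones, with a uniform bound on the local errors. Our rounding on a path follows the outline of these works, but has to bound the \emph{global} error independently of $n$.

\subsection{Our Techniques}

\subsubsection{Testing All Light Cones at Once}

Testing a random light cone does not work, because each of them may be violated only slightly. Adding up the violations does not measure the distance either, because one rare global error is counted $n$ times. Instead we color the qubits so that blocks of one color have disjoint light cones. For each color, we conjugate by $U$ the operator that swaps all qubits of that color with ancillas. If $U$ is shallow, the result is a tensor product, which the product test can check. Conversely, these conjugated swaps multiply to $U\otimes U^\dagger$ up to a swap, for \emph{every} $U$. So the error accumulates only over the colors.

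Without $U^\dagger$ the conjugated swaps are unavailable. However, a light cone constraint also says that a certain marginal of the Choi state has low rank. Simultaneous rank tests can be insensitive when the spectra are uneven, but unitarity bounds the eigenvalues of these marginals. We prove that under this bound the rank tests detect the distance from a product of subspaces with no loss in the number of registers. A partial transpose turns that product of subspaces into the required product operator.

\subsubsection{Removing the Ancillas}

The testers certify that $U\otimes U^\dagger$ is close to an exactly local unitary $C$. For exactly local unitaries, small global distance does imply small total influence, by independence of distant qubits. Hence the amounts by which $C$ mixes system qubits with ancillas are square-summable. We then repair $C$ locally, keeping every error \emph{linear} in these amounts, so that the errors remain square-summable.

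\subsection{Future Work}

We do not know whether constantly many queries suffice without ancillas in two or more dimensions. We have also not tried to make $d'$ small: compiling our large gates makes it exponential in their number of qubits. Finally, we do not know whether the exponent $1/4$ is tight in either lower bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Operators and Distances}\label{sec:dist}

For $N\times N$ matrices we use the normalized quantities $\ip AB=\Tr(A^\dagger B)/N$, $\|A\|=\ip AA^{1/2}$, and $\|A\|_1=\Tr|A|/N$. We write $E_\cV$ for the orthogonal projection onto a subspace $\cV$ of matrices. A \emph{subalgebra} always contains $I$ and is closed under adjoints. If $\cL$ is a subalgebra, then $E_\cL(xzy)=xE_\cL(z)y$ for $x,y\in\cL$.

Pair each qubit $v$ with a qubit $v'$, and let $\ket\Phi$ be the product of the EPR states on these pairs. Put $\ket{v(A)}=(A\otimes I)\ket\Phi$, so that $\bra{v(A)}v(B)\rangle=\ip AB$. The Choi state of a channel is $J(\cE)=(\cE\otimes\mathrm{id})(\ket\Phi\bra\Phi)$, and
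\[\dist(\cE,\cF)^2:=1-\Tr\bigl|\sqrt{J(\cE)}\sqrt{J(\cF)}\bigr|.\]
This is the Bures metric divided by $\sqrt2$. It cannot increase when the Choi states are measured or partially traced, and their trace distance is at most $\sqrt2\,\dist(\cE,\cF)$. For unitaries it is the distance of \cite{CNY}:
\[\dist(U,V)^2=1-|\ip UV|=\tfrac12\min_\theta\|e^{i\theta}U-V\|^2 .\]
In that case it is subadditive under products and tensor products.

\subsection{Light Cones and Circuits}

The vertices of $G$ are called \emph{sites}. Each holds one qubit, except in the \emph{doubled system}, where site $v$ holds both $v$ and $v'$. Let $N_r(T)$ be the set of sites within distance $r$ of $T$.

\begin{definition}
A unitary $U$ has \emph{range} $r$ if $UAU^\dagger$ acts only on $N_r(v)$ whenever $A$ acts only on the site $v$.
\end{definition}

Equivalently, $UAU^\dagger$ commutes with $B$ whenever $A$ and $B$ act on sites more than $r$ apart. Thus $U^\dagger$ also has range $r$. A \emph{depth-$d$ circuit} has $d$ layers of disjoint gates, each on one site or two adjacent sites. It has range $d$.

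An \emph{$R$-layer} is a tensor product of unitaries on disjoint sets of sites, each of diameter at most $R$ in $G$. If $R$ and the degree are bounded, an $R$-layer is exactly a circuit of bounded depth. Indeed, each factor can be compiled inside a ball of radius $R$, and these balls split into boundedly many disjoint families. Let $\mathcal C(\ell,R)$ be the set of channels that prepare every $v'$ in $\ket0$, apply $\ell$ $R$-layers to the doubled system, and discard every $v'$.

\begin{definition}
An \emph{$(r,\chi,R)$-coloring} is a partition of the sites into \emph{blocks}, each with a color in $[\chi]$, such that the sets $T^+:=N_r(T)$ have diameter at most $R$ and are disjoint for distinct blocks $T$ of the same color. The \emph{parts} of a color are these sets $T^+$, together with every remaining site as a singleton.
\end{definition}

Singleton blocks, colored greedily, give $\chi\le\max_v|N_{2r}(v)|$ and $R=2r$ on any graph. On a $D$-dimensional grid we can take
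\begin{equation}\label{eq:grid}
\chi=D+1,\qquad R=2r(D^2+1).
\end{equation}
To see this, split the residues modulo $2r(D+1)$ into $D+1$ intervals of length $2r$. Give a site the first color $c$ such that none of its $D$ coordinates lies in the $c$-th interval. The sites of color $c$ lie in cubes of side $2rD$, separated by walls of width $2r$, and those in one cube form a block.

\subsection{Influence of Qubits}

Measuring each pair $(v,v')$ of a Choi state in the Bell basis gives a \emph{Pauli sample} $x\in\{0,1,2,3\}^n$. For a unitary $K$, the outcome $x$ has probability $|\ip{\sigma_x}K|^2$. As in \cite{MO,CNY}, the \emph{influence} $\Inf_S[K]$ is the probability that $x_v\ne0$ for some $v\in S$. It is subadditive in $S$, and $\Inf_S[K]^{1/2}$ is the distance from $K$ to the space of operators acting trivially on $S$. Expanding in the Pauli basis gives
\begin{equation}\label{eq:inf}
\Inf_v[V^\dagger K]=\frac18\sum_{P\in\{X_v,Y_v,Z_v\}}\|KPK^\dagger-VPV^\dagger\|^2 .
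\end{equation}

Suppose a channel applies a unitary $C$, possibly with ancillas in a product state. A \emph{backward cone} of $v$ is a set of sites that contains $v$ and supports $C^\dagger AC$ for all $A$ at $v$. If several sites have disjoint backward cones, then their events $x_v\ne0$ are mutually independent. This is because the corresponding projectors, conjugated by $C$, act on disjoint factors of a product state.

\begin{lemma}\label{lem:local}
Let $K$ have range $s$, with any number of qubits per site, and let $M=\max_v|N_{2s}(v)|$. If $\dist(K,I)\le1/2$, then $\sum_v\Inf_v[K]\le3M\,\dist(K,I)^2$, where the sum is over one chosen qubit at each site.
\end{lemma}

\begin{proof}
Split the sites into $M$ classes in which distinct sites are more than $2s$ apart. Let $\delta=\dist(K,I)$. For each class, independence gives $(1-\delta^2)^2=\Pr[x=0]\le\exp(-\sum_{v\in\text{class}}\Inf_v[K])$. Now use $-2\ln(1-\delta^2)\le3\delta^2$.
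\end{proof}

\subsection{Rank Tests}

The \emph{rank-$\rho$ test} on $q$ copies of a register measures the Young diagram in the Schur--Weyl decomposition, and accepts if it has at most $\rho$ rows. For $\rho=1$ and $q=2$ this is the swap test. We use two standard facts; see \cite{OW}.
\begin{enumerate}
\item[(R1)] If $Q$ is a projector of rank at most $\rho$, the accepting projector is at least $Q^{\otimes q}$.
\item[(R2)] Draw a word of $q$ independent letters whose probabilities are the eigenvalues of a state $\tau$, with the alphabet ordered in any way. The test rejects $\tau^{\otimes q}$ with the probability that the word has a strictly decreasing subsequence of length $\rho+1$.
\end{enumerate}

Let $\sigma$ be a state on registers $1,\dots,t$, and fix ranks $\rho_1,\dots,\rho_t$. Define inductively
\[w_j=\Tr\bigl[\sigma\,(Q_1\otimes\dots\otimes Q_j\otimes I)\bigr],\qquad w_0=1,\]
where $Q_j$ projects onto $\rho_j$ leading eigenvectors of $\tau_j$, and $\tau_j$ is the state of register $j$ conditioned on the outcomes $Q_1,\dots,Q_{j-1}$. Then $\Tr(\tau_jQ_j)=w_j/w_{j-1}$, and $w_{j-1}\tau_j$ is at most the $j$-th marginal of $\sigma$. The next lemma adapts the induction of \cite{SW}.

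\begin{lemma}\label{lem:chain}
Run the rank-$\rho_j$ test on register $j$ of $\sigma^{\otimes q}$, for all $j$. Some test rejects with probability at least $\sum_jw_{j-1}^q\Pr[\text{the $j$-th test rejects }\tau_j^{\otimes q}]$.
\end{lemma}

\begin{proof}
Let $A_j$ be the accepting projectors. By (R1),
\[I-\bigotimes_jA_j=\sum_jA_1\otimes\dots\otimes A_{j-1}\otimes(I-A_j)\succeq\sum_jQ_1^{\otimes q}\otimes\dots\otimes Q_{j-1}^{\otimes q}\otimes(I-A_j).\]
Take expectations in $\sigma^{\otimes q}$.
\end{proof}

\section{Testing Light Cones with $O(1/\eps)$ Queries}\label{sec:inverse}

Fix an $(r,\chi,R)$-coloring. Let $S_c$ swap $v$ with $v'$ for all sites $v$ of color $c$, and define
\[W_c:=(U\otimes I)\,S_c\,(U^\dagger\otimes I).\]
Let $\omega_c$ be the maximum of $|\ip{W_c}A|$ over operators $A$ on the doubled system that have $\|A\|=1$ and are tensor products over the parts of color $c$. The \emph{defect} of $U$ is
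\[\Lambda(U):=2\sum_{c=1}^\chi\sqrt{1-\omega_c}.\]

\subsection{From Product Operators to Circuits}

\begin{proposition}\label{prop:structure}
If $U$ has range $r$, then $\Lambda(U)=0$. For every unitary $U$, there is a product $C$ of $\chi$ $R$-layers on the doubled system with $\dist(U\otimes U^\dagger,C)\le\Lambda(U)$. Moreover, $\dist(U,\mathcal C(\chi,R))\le\Lambda(U)$.
\end{proposition}

\begin{proof}
The swap of $v$ and $v'$ is $\frac12\sum_{P\in\{I,X,Y,Z\}}P_v\otimes P_{v'}$. If $U$ has range $r$, the conjugated swap of a block $T$ therefore acts within $T^+$. So $W_c$ is a tensor product and $\omega_c=1$.

For general $U$, let $A=\bigotimes_jA_j$ attain $\omega_c$, with its phase chosen so that $\ip{W_c}A=\omega_c$. Take polar decompositions $A_j=L_j|A_j|$, and let $L^{(c)}=\bigotimes_jL_j$, which is an $R$-layer. Since $W_c$ is unitary,
\[\ip{L^{(c)}}A=\|A\|_1\ge\omega_c .\]
Both $W_c$ and $L^{(c)}$ are thus within $\sqrt{2-2\omega_c}$ of $A$, and $\dist(W_c,L^{(c)})\le2\sqrt{1-\omega_c}$. With $S=S_1\cdots S_\chi$ we have the identity of \cite{ANW},
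\[W_1\cdots W_\chi S=(U\otimes I)S(U^\dagger\otimes I)S=U\otimes U^\dagger .\]
So we may take $C=L^{(1)}\cdots L^{(\chi)}S$, absorbing the on-site unitary $S$ into a layer.

Tracing the ancillas and their partners out of both Choi states shows that $U$ is within $\Lambda(U)$ of the channel that runs $C$ with maximally mixed ancillas. The overlap $\bra{v(U)}J\ket{v(U)}$ is linear in the ancilla state, so some computational basis state does at least as well. Its preparation from $\ket0$ can also be absorbed into a layer.
\end{proof}

\subsection{A Four-Query Test}

\begin{algorithm}[h]
\caption{The light cone test}\label{alg:inverse}
\textbf{Input:} Oracle access to $U$ and $U^\dagger$, and an $(r,\chi,R)$-coloring.
\begin{enumerate}
\item Choose a color $c$ uniformly at random.
\item Prepare two copies of $\ket{v(W_c)}$.
\item For each part of color $c$, run a swap test between its registers in the two copies.
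\item Accept if all the swap tests accept.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:inverse}
Let $G$ have an $(r,\chi,R)$-coloring. There is a tester with $O(\chi/\eps)$ queries to $U$ and $U^\dagger$ that always accepts if $U$ has range $r$, and rejects with probability at least $9/10$ if $\Lambda(U)\ge\eps$. In particular it rejects if $U$ is $\eps$-far from $\mathcal C(\chi,R)$. With two-sided error, the same bound allows it to accept every $U$ within $\eps/(32\chi)$ of a unitary of range $r$.
\end{theorem}

\begin{proof}
Let $p$ be the rejection probability of Algorithm~\ref{alg:inverse}. By Lemma~\ref{lem:p} below, $p=0$ for range $r$, $p\le\eps^2/(32\chi^2)$ in the tolerant case, and $p\ge\eps^2/(16\chi^2)$ if $\Lambda(U)\ge\eps$. Amplitude amplification separates the first case from the third, and amplitude estimation separates the second from the third, with $O(\chi/\eps)$ runs of the algorithm and its inverse~\cite{BHMT}. The claim about $\mathcal C(\chi,R)$ follows from Proposition~\ref{prop:structure}.
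\end{proof}

\begin{lemma}\label{lem:p}
For every unitary $V$ of range $r$, we have $\Lambda(U)^2/(16\chi^2)\le p\le32\,\dist(U,V)^2$.
\end{lemma}

\begin{proof}
If the largest eigenvalue of $\tau$ is $\lambda$, the swap test rejects with probability $(1-\Tr\tau^2)/2\ge(1-\lambda)/2\ge(1-\lambda^2)/4$. Apply Lemma~\ref{lem:chain} to $\ket{v(W_c)}$ with $q=2$ and all ranks equal to one. The sum telescopes to at least $(1-w_t^2)/4$. Since $w_t$ is the squared overlap with a product state, $w_t\le\omega_c^2$. By Cauchy--Schwarz,
\[p\ge\frac1{4\chi}\sum_c(1-\omega_c)\ge\frac{\Lambda(U)^2}{16\chi^2}.\]

For the upper bound, choose the phase of $V$ so that $\|U-V\|=\sqrt2\,\dist(U,V)$. Replacing the four queries to $U$ by queries to $V$ moves the state in Step~2 by at most $4\|U-V\|$, and the new state is never rejected.
\end{proof}

Taking $r=d$ and compiling the layers solves Problem~\ref{prob} with ancillas on bounded-degree graphs. The claim about grids in the introduction follows from \eqref{eq:grid}.

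\section{Testing Channels with $O(1/\eps^2)$ Queries}\label{sec:forward}

We now have only copies of $J(\cE)$, for an arbitrary $n$-qubit channel $\cE$. For a block $T$, let $H_T$ be the register formed by the output qubits in $T^+$ and the reference qubits $v'$ with $v\in T$. These registers are disjoint within a color. Put
\[\rho_T=2^{|T^+|-|T|},\qquad m=\max_T|T^+|.\]

\begin{algorithm}[h]
\caption{The light cone test for channels}\label{alg:forward}
\textbf{Input:} Copies of $J(\cE)$, an $(r,\chi,R)$-coloring, and $\eps$.
\begin{enumerate}
\item Let $q$ be the least even integer that is at least $16\max(4^m,\chi^2/\eps^2)$.
\item Run $10^5q$ swap tests on fresh pairs of copies of $J(\cE)$.
\item For each color $c$, repeat $20$ times: take $q$ fresh copies, and run the rank-$\rho_T$ test on $H_T$ for all blocks $T$ of color $c$.
\item Accept if all the tests accept.
\end{enumerate}
\end{algorithm}

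\begin{theorem}\label{thm:forward}
Algorithm~\ref{alg:forward} makes $O(\chi4^m+\chi^3/\eps^2)$ non-adaptive queries and always accepts a unitary of range $r$. It rejects with probability at least $9/10$ unless some unitary $U$ satisfies $\dist(\cE,U)+\Lambda(U)<\eps$. In particular it rejects every channel that is $\eps$-far from $\mathcal C(\chi,R)$.
\end{theorem}

The main ingredient is a product test for subspaces. Its guarantee does not depend on the number of registers.

\begin{proposition}\label{prop:flat}
Let $\sigma$ be a state whose $j$-th marginal is at most $I/\rho_j$ for every $j$, and let $q\ge16\max_j\rho_j^2$ be even. Suppose that $\Tr[\sigma\bigotimes_jQ_j]\le1-1/q$ for all projectors $Q_j$ of ranks $\rho_j$. Then the simultaneous rank-$\rho_j$ tests reject $\sigma^{\otimes q}$ with probability at least $1/7$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
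For a set $T$ of sites, let $\Phi_T$ project onto the EPR states of the pairs $(v,v')$ with $v\in T$. The marginal of $J(U)$ on all outputs and the references of $T$ is
\begin{equation}\label{eq:marginal}
2^{|T|-n}\,(U\otimes I)\Phi_T(U^\dagger\otimes I).
\end{equation}
If $U$ has range $r$ and $T$ is a block, the conjugated projector acts only on $H_T$. Its normalized trace is $4^{-|T|}$, so its rank on $H_T$ is $\rho_T$. By (R1), every test accepts.

For soundness, let $\lambda$ be the largest eigenvalue of $J(\cE)$. If $1-\lambda\ge10^{-4}/q$, Step~2 rejects with probability at least $1-e^{-5}$. Otherwise write the leading eigenvector as $\ket{v(K)}$, with $\|K\|=1$ and polar decomposition $K=U|K|$. Since $\sqrt\lambda K$ is a Kraus operator, $K$ has operator norm at most $\lambda^{-1/2}$. Hence $\ip UK=\|K\|_1\ge\sqrt\lambda$, and $\bra{v(U)}J(\cE)\ket{v(U)}\ge\lambda^2$. It follows that $\dist(\cE,U)\le\sqrt{1-\lambda}<\eps/2$. It also follows that $J(\cE)^{\otimes q}$ and $J(U)^{\otimes q}$ have trace distance at most $\sqrt{2q(1-\lambda)}<0.015$.

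We may therefore assume $\Lambda(U)\ge\eps/2$. Then some color has $1-\omega_c\ge\eps^2/(16\chi^2)\ge1/q$. We check that Proposition~\ref{prop:flat} applies to $J(U)$ and the registers $H_T$ of this color.

Every bipartite state satisfies $\sigma_{AB}\preceq(\dim A)\,I_A\otimes\sigma_B$. The outputs of $J(U)$ are maximally mixed, so its marginal on $H_T$ is at most $2^{|T|-|T^+|}I=I/\rho_T$.

Now let $Q_T$ be projectors of rank $\rho_T$ on $H_T$, and let $\Gamma$ denote transposition of the reference qubits. This map preserves inner products, and it sends the EPR projector of one pair to half the swap. Applying \eqref{eq:marginal} to the union of the blocks of color $c$ gives
\[\Tr\Bigl[J(U)\bigotimes_TQ_T\Bigr]=\Bigl\langle W_c,\ \bigotimes_T2^{|T|}Q_T^\Gamma\Bigr\rangle .\]
Each factor has $\|2^{|T|}Q_T^\Gamma\|^2=4^{|T|}\rho_T/2^{|T|+|T^+|}=1$. So the right side is at most $\omega_c\le1-1/q$.

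Each repetition for color $c$ therefore rejects $\cE$ with probability at least $1/7-0.015>1/8$, and $(7/8)^{20}<1/10$. The last claim follows from Proposition~\ref{prop:structure} and the triangle inequality.
\end{proof}

It remains to prove Proposition~\ref{prop:flat}. We first treat one register.

\begin{lemma}\label{lem:flat}
Let $\tau$ be a state with $\tau\preceq(1+\frac1{4\rho})I/\rho$, let $w$ be the sum of its $\rho$ largest eigenvalues, and let $q\ge16\rho^2$ be even. The rank-$\rho$ test rejects $\tau^{\otimes q}$ with probability at least $(1-w^q)/4$.
\end{lemma}

\begin{proof}
Scan the eigenvalues in decreasing order and form groups, closing a group as soon as its mass reaches $1/(4\rho)$. A group is either a singleton or has mass below $1/(2\rho)$. The first $\rho-1$ groups therefore leave mass at least $3/(4\rho)$, and a $\rho$-th group can be formed. Let $\mu$ be the mass left after it. If the $\rho$-th group is a singleton, so are the earlier ones, and $\mu=1-w$. Otherwise $\mu\ge1/(4\rho)$.

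Order the alphabet so that the groups are decreasing and the leftover letters are smallest, and use (R2). The expected time to see a letter from each group, in order, is at most $4\rho^2\le q/4$. So this happens within the first half of the word with probability at least $1/2$. Independently, the second half contains a leftover letter with probability $1-(1-\mu)^{q/2}$. If $\mu=1-w$, this is at least $(1-w^q)/2$. If $\mu\ge1/(4\rho)$, it is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Use the notation of Lemma~\ref{lem:chain}, and let $\rho=\max_j\rho_j$. Let $k$ be the first index with $w_k<(1+\frac1{4\rho})^{-1}$, or $k=t$ if there is none. In the first case $w_k^q\le1/e$ because $q\ge16\rho^2$. In the second case this holds because $w_t\le1-1/q$. For $j\le k$ we have $\tau_j\preceq I/(\rho_jw_{j-1})$, so Lemma~\ref{lem:flat} applies to $\tau_j$. The rejection probability is at least
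\[\frac14\sum_{j\le k}w_{j-1}^q\Bigl(1-\frac{w_j^q}{w_{j-1}^q}\Bigr)=\frac{1-w_k^q}4>\frac17.\qedhere\]
\end{proof}

\section{Removing the Ancillas}\label{sec:ancilla}

In this section $G$ has bounded degree, $C$ is a unitary of range $s\ge1$ on the doubled system, and $\dist(U\otimes U^\dagger,C)\le\delta$. Proposition~\ref{prop:structure} provides such a $C$ with $s=\chi R$ and $\delta=\Lambda(U)$. Implicit constants may depend on $s$ and the degree, but never on $n$ or $\delta$. In particular, all norms are equivalent on operators that act on boundedly many sites.

Let $\cA$ be the algebra of operators on the \emph{system} qubits $v$, and write $\alpha(x)=CxC^\dagger$. Define the \emph{leakage} $\ell_v\ge0$ by
\[\ell_v^2=\sum_{P\in\{X_v,Y_v,Z_v\}}\ \sum_{\beta\in\{\alpha,\alpha^{-1}\}}\|\beta(P)-E_\cA\beta(P)\|^2 .\]
All influences below are those of system qubits.

\begin{lemma}\label{lem:leak}
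If $\delta\le1/8$, then $\sum_v\ell_v^2=O(\delta^2)$. Also, every unitary $V\in\cA$ satisfies
\[\dist(U,V)\le\sqrt2\,\delta+\Bigl(\sum_v\Inf_v[V^\dagger C]\Bigr)^{1/2}.\]
\end{lemma}

\begin{proof}
Place two copies of the doubled system on $G$, and let $\Sigma$ exchange their ancillas. The unitary $K=(C\otimes C)^\dagger\Sigma(C\otimes C)\Sigma$ has range $2s$. It becomes $I$ when $C$ is replaced by $U\otimes U^\dagger$, so $\dist(K,I)\le4\delta$. For a system Pauli operator $P$ in the first copy,
\[\|KPK^\dagger-P\|^2=\|\Sigma\alpha(P)\Sigma-\alpha(P)\|^2=2\|\alpha(P)-E_\cA\alpha(P)\|^2 .\]
Equation~\eqref{eq:inf} and Lemma~\ref{lem:local} now bound the terms with $\beta=\alpha$. The same argument applied to $C^\dagger$ bounds the others.

For the second claim, consider the space of operators that act only on the ancillas. The distance of $V^\dagger C$ from this space is at most $(\sum_v\Inf_v[V^\dagger C])^{1/2}$. The distance of $V^\dagger U\otimes U^\dagger$ from it is $(1-|\ip VU|^2)^{1/2}\ge\dist(U,V)$. These two distances differ by at most $\sqrt2\,\delta$.
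\end{proof}

\subsection{Constantly Many Queries on a Path}

\begin{theorem}\label{thm:path}
Fix $r$. On a path, unitaries of range $r$ can be distinguished from processes that are $\eps$-far from every product of two $32r$-layers, without ancillas. This takes $O(1/\eps)$ queries to a unitary and its inverse, or $O(1/\eps^2)$ non-adaptive queries to a channel. The constants depend on $r$.
\end{theorem}

We need two stability facts in fixed dimension. They are known in stronger forms~\cite{Johnson,Kitaev}, and we include a short proof after that of the theorem.

\begin{lemma}\label{lem:stable}
The following hold for $N\times N$ matrices, with constants depending only on $N$.
\begin{enumerate}
\item[(i)] Let $\phi$ be a linear map from a subalgebra to the $N\times N$ matrices that preserves $I$ and adjoints and does not increase $\|\cdot\|$. If $\|\phi(x)\phi(y)-\phi(xy)\|\le\eta\|x\|\|y\|$ for all $x,y$, then $\phi$ is within $O(\eta)$ of a unital $*$-homomorphism.
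\item[(ii)] Let $\cV$ be a subspace that contains $I$ and is closed under adjoints. If $\|xy-E_\cV(xy)\|\le\eta\|x\|\|y\|$ for all $x,y\in\cV$, then $E_\cV$ is within $O(\eta)$ of $E_\cL$ for some subalgebra $\cL$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Use the coloring \eqref{eq:grid}, so that $s=8r$. We show that $U$ is within $O(\delta)$ of a product of two $4s$-layers. The theorem then follows by running the testers of Theorems~\ref{thm:inverse} and~\ref{thm:forward} with a small constant multiple of $\eps$. We may assume that $n>4s$ and that $\delta$ is below a small constant, since otherwise the claim is trivial.

Cut the sites $1,\dots,n$ into intervals with lengths between $2s$ and $4s$. For a cut between $j$ and $j+1$, let $Z_j=(j-s,j+s]$. These windows are disjoint. Put $\eta_j^2=\sum_{|v-j|\le10s}\ell_v^2$, so that $\sum_j\eta_j^2=O(\delta^2)$. Let $\cA_T$ be the algebra of the system qubits in $T$, and let $\widetilde\cA_T$ include their ancillas.

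\paragraph{Splitting a window.} Fix a cut $j$. We consider operators of norm $O(1)$ supported within $O(s)$ of the cut, and write $x\approx y$ if $\|x-y\|=O(\eta_j)$. Since $\alpha^{\pm1}$ is multiplicative, expansion in Pauli operators shows that
\begin{equation}\label{eq:near}
\alpha^{\pm1}(x)\approx E_\cA\,\alpha^{\pm1}(x)\quad\text{for $x\in\cA$ supported within $10s$ of $j$.}
\end{equation}
Because $C$ and $C^\dagger$ have range $s$, the algebra $\alpha(\widetilde\cA_{\le j})$ lies between $\widetilde\cA_{\le j-s}$ and $\widetilde\cA_{\le j+s}$. It therefore equals $\widetilde\cA_{\le j-s}\otimes\cM$ for a subalgebra $\cM\subseteq\widetilde\cA_{Z_j}$. For $x\in\cA_{Z_j}$,
\[E_\cM(x)=\alpha\bigl(E_{\widetilde\cA_{\le j}}(\alpha^{-1}(x))\bigr).\]
The middle map preserves $\cA$. So two uses of \eqref{eq:near} give $E_\cM(x)\approx F(x)$, where $F$ is the restriction of $E_{\cA_{Z_j}}E_\cM$ to $\cA_{Z_j}$.

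The map $F$ is self-adjoint and $F^2(x)\approx E_\cM F(x)\approx E_\cM(x)\approx F(x)$. Its eigenvalues are therefore within $O(\eta_j)$ of $0$ or $1$. Let $\cV$ be the span of the eigenvectors with eigenvalue above $1/2$. It contains $I$, is closed under adjoints, and satisfies $E_\cV(x)\approx E_\cM(x)$. For $x,y\in\cV$ we have $xy\approx E_\cM(x)E_\cM(y)\in\cM$, so $xy\approx E_\cM(xy)\approx E_\cV(xy)$. Lemma~\ref{lem:stable}(ii) gives a subalgebra $\cL_j\subseteq\cA_{Z_j}$ with
\[E_{\cL_j}(x)\approx E_\cM(x)\qquad(x\in\cA_{Z_j}).\]
Let $\cL_j'$ be its commutant in $\cA_{Z_j}$. For $x$ supported within $4s$ of the cut, we obtain the following.
\begin{enumerate}
\item[(a)] If $x\in\cA_{\le j}$, then $\alpha(x)$ is within $O(\eta_j)$ of $\cA_{\le j-s}\otimes\cL_j$. Indeed, $\alpha(x)$ is fixed by $\mathrm{id}\otimes E_\cM$ and is close to $\cA$.
\item[(b)] If $x\in\cA_{>j}$, then $\alpha(x)$ is within $O(\eta_j)$ of $\cL_j'\otimes\cA_{>j+s}$. Indeed, $\alpha(x)$ commutes with $\cM$, so it nearly commutes with $\cL_j$. Now average $E_\cA\alpha(x)$ over conjugation by the unitaries of $\cL_j$.
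\end{enumerate}

\paragraph{Counting dimensions.} Suppose the center of $\cL_j$ contains a traceless $z$ with $\|z\|=1$. By (a) and (b), $\alpha^{-1}(z)$ commutes up to $O(\eta_j)$ with every system Pauli operator on its support. It is also traceless and close to $\cA$, so it has norm $O(\eta_j)$. This is impossible for small $\delta$. Hence $\cL_j$ is a full matrix algebra, say on $a_j$ qubits, and $\cL_j'$ is a full matrix algebra on $2s-a_j$ qubits.

For the interval $T=(j,k]$ between consecutive cuts, let
\[\cB_T=\cL_j'\otimes\cA_{(j+s,\,k-s]}\otimes\cL_k .\]
For the first and last intervals, omit the missing cut and extend the middle factor to the end of the path. The projections onto the algebras in (b) for $j$ and in (a) for $k$ commute, and their product is $E_{\cB_T}$. So $E_{\cB_T}\alpha$ is within $O(\eta_j+\eta_k)$ of $\alpha$ on $\cA_T$, and in particular it is injective there. Comparing dimensions gives $a_j\le a_k$. The first interval likewise gives $a_j\ge s$ at the first cut, and the last interval gives $a_j\le s$ at the last cut. Thus $a_j=s$ at every cut.

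\paragraph{Building the circuit.} Choose a unitary $u_j\in\cA_{Z_j}$ with $u_j\cA_{(j-s,j]}u_j^\dagger=\cL_j$, and let $V_1=\bigotimes_ju_j$. Then $V_1^\dagger\cB_TV_1=\cA_T$. The map $x\mapsto V_1^\dagger E_{\cB_T}(\alpha(x))V_1$ from $\cA_T$ to itself is multiplicative up to $O(\eta_j+\eta_k)$. By Lemma~\ref{lem:stable}(i), it is that close to conjugation by a unitary $u_T\in\cA_T$. Let $V=V_1\bigotimes_Tu_T$. For $v\in T$, equation~\eqref{eq:inf} gives $\Inf_v[V^\dagger C]=O(\eta_j^2+\eta_k^2)$. These influences sum to $O(\delta^2)$, so $\dist(U,V)=O(\delta)$ by Lemma~\ref{lem:leak}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
In both parts we may assume that $\eta$ is small.

(i) By compactness, $\phi$ is as close as we like to a unital $*$-homomorphism $\psi$. So $w=\int\phi(u)\psi(u)^\dagger\,du$, averaged over the unitaries of the subalgebra, is close to $I$. Invariance of Haar measure gives $\phi(u)w=w\psi(u)+O(\eta)$, and taking adjoints gives $w^\dagger\phi(u)=\psi(u)w^\dagger+O(\eta)$. Thus $w^\dagger w$ commutes with each $\psi(u)$ up to $O(\eta)$. So does $(w^\dagger w)^{-1/2}$, by its power series around $I$. The unitary $w_0=w(w^\dagger w)^{-1/2}$ then satisfies $\phi(u)=w_0\psi(u)w_0^\dagger+O(\eta)$.

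(ii) Choose a subalgebra $\cL$ that minimizes the operator norm $\theta$ of $E_\cV-E_\cL$. By compactness, the minimum exists and tends to $0$ with $\eta$. For $x\in\cL$ write $\phi(x):=E_\cV(x)=x+\xi(x)$. Then $\|\xi(x)\|\le\theta\|x\|$ and $\|E_\cL\xi(x)\|\le\theta^2\|x\|$. For unit vectors $x,y\in\cL$, consider
\[z=\phi(x)\phi(y)-\phi(xy)=x\xi(y)+\xi(x)y+\xi(x)\xi(y)-\xi(xy).\]
The first expression is within $\eta$ of $\cV$, and the second gives $\|E_\cL z\|=O(\theta^2)$. Hence $\|z\|\le\eta+O(\theta^2)+\theta\|z\|$, so $\|z\|=O(\eta+\theta^2)$. By (i), $\phi$ is within $O(\eta+\theta^2)$ of a homomorphism. Since $\phi$ is nearly an isometry onto $\cV$, the image of this homomorphism is a subalgebra within $O(\eta+\theta^2)$ of $\cV$. Minimality gives $\theta=O(\eta+\theta^2)$, and so $\theta=O(\eta)$.
\end{proof}

\subsection{General Graphs}

\begin{theorem}\label{thm:general}
Fix $d$, a bound on the degree, and $\gamma\in(0,1]$. There is a constant $d'$ for which Problem~\ref{prob} without ancillas can be solved with $O(n^\gamma+1/\eps)$ queries to $U$ and $U^\dagger$.
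\end{theorem}

The tester learns $U$ only coarsely. The following lemma then squares the coarse error at the price of constant depth. It is used only in the analysis.

\begin{lemma}\label{lem:newton}
Let $V_0\in\cA$ be a circuit of bounded depth, and put $b_v=\Inf_v[V_0^\dagger C]^{1/2}$. There is a circuit $V\in\cA$ of bounded depth such that, for every $v$,
\[\Inf_v[(V_0V)^\dagger C]^{1/2}=O\Bigl(\ell_v+\sum_{w\in N_{O(1)}(v)}b_w^2\Bigr).\]
The constants may also depend on the depth of $V_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Assume $n$ is larger than a constant, since otherwise every unitary has bounded depth. Let $\delta$ be a small constant multiple of $\eps$, and let $\kappa=(\eps/n)^{\gamma/5}$.

First run the tester of Theorem~\ref{thm:inverse} with $r=d$ and distance $\delta$. Next estimate, to within $\kappa$, the coefficients $\ip\sigma{UP_vU^\dagger}$ for all single-qubit Pauli operators $P_v$ and all Pauli strings $\sigma$ on $N_d(v)$. These are expectations of bounded-weight Pauli observables in $\ket{v(U)}$. Random single-qubit Pauli measurements on $O(\kappa^{-2}\log n)=O(n^\gamma+1/\eps)$ copies estimate all of them with probability $0.95$. Accept if the first test accepts and some depth-$d$ circuit $V_0$ matches every estimate to within $\kappa$. A depth-$d$ circuit is accepted with probability at least $0.95$.

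For soundness, suppose that $\Lambda(U)<\delta$, that the estimates are accurate, and that $V_0$ exists. It suffices to show that $U$ is within distance less than $\eps$ of a bounded-depth circuit. We have $\ip{V_0P_vV_0^\dagger}{UP_vU^\dagger}\ge1-O(\kappa)$. By \eqref{eq:inf}, every $\Inf_v[V_0^\dagger U]$ is at most some $\eta^2=O(\kappa)$.

Define $b_v$ as in Lemma~\ref{lem:newton}, and call $v$ \emph{heavy} if $b_v^2>12\eta^2$. Split the heavy sites into $O(1)$ classes with disjoint backward cones under $V_0^\dagger C$. Let $B$ be a subset of one class with $h:=\sum_{v\in B}b_v^2\le2$. Independence gives $\Inf_B[V_0^\dagger C]\ge1-e^{-h}\ge h/3$, while subadditivity gives $\Inf_B[V_0^\dagger U]\le h/12$. The square roots of these influences differ by at most $\sqrt2\,\delta$, so $h\le24\delta^2<1$. A class of total mass above $2$ would have a subset of mass in $[1,2]$. So the bound holds for each whole class, and
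\begin{equation}\label{eq:split}
b_v\le\beta+e_v,\qquad\sum_ve_v^2=O(\delta^2),\qquad 0\le e_v\le1,
\end{equation}
with $\beta=O(\eta)$.

By Lemmas~\ref{lem:newton} and~\ref{lem:leak}, replacing $V_0$ with $V_0V$ preserves \eqref{eq:split} and replaces $\beta$ with $O(\beta^2)$. After $\lceil\log_2(20/\gamma)\rceil$ such steps, $\beta=O((\eps/n)^2)$ and the depth is still bounded. By Lemma~\ref{lem:leak}, the resulting circuit is within $O(\delta+\beta\sqrt n)<\eps$ of $U$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Let $K=V_0^\dagger C$, which has bounded range $s'$, and put $\partial(x)=E_\cA(KxK^\dagger)-x$ for $x\in\cA$. Since conjugation by $V_0$ commutes with $E_\cA$, we have $KP_vK^\dagger=P_v+\partial(P_v)+O(\ell_v)$. For a set $T$ of sites, let $g_T$ be the average of $\partial(P)P$ over all Pauli strings $P$ on $T$. Then $g_v$ acts on $N_{s'}(v)$ and has norm $O(b_v)$.

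Fix $v$, and write $\approx$ for equality up to $O(\sum_{w\in N_{O(1)}(v)}b_w^2)$. For Pauli strings $x,y$ on $T=N_{s'}(v)$, multiplicativity of conjugation gives $\partial(xy)\approx\partial(x)y+x\partial(y)$. Multiplying on the right by $y$ and averaging over $y$ gives
\[\partial(x)\approx[g_T,x].\]
Substituting this into the definition of $g_w$ shows that, for each $w\in T$, the operator $g_w$ is approximately the sum of those Pauli terms of $g_T$ that act non-trivially on $w$.

Order the sites. Let $h_w$ be the sum of the Pauli terms of $g_w$ whose first non-trivial site is $w$, and let $h=\sum_wh_w$. Consider a Pauli string that acts non-trivially on $v$ and has first site $w$. If $w\in T$, its coefficients in $g_w$ and in $g_v$ are both approximately its coefficient in $g_T$. If $w\notin T$, both are zero. Only boundedly many of these strings occur, so
\[[h,P_v]\approx[g_v,P_v]\approx[g_T,P_v]\approx\partial(P_v).\]
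As $\partial(P_v)$ is Hermitian, the same holds with $(h-h^\dagger)/2$ in place of $h$.

Let $V$ be the product of the gates $\exp((h_w-h_w^\dagger)/2)$, arranged in boundedly many layers. Only boundedly many gates affect $P_v$, so a first-order expansion gives $VP_vV^\dagger\approx P_v+\partial(P_v)$. The lemma follows from \eqref{eq:inf}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{The Dependence on $\eps$}

\begin{theorem}\label{thm:eps}
Let $\eps\le1/2$, and suppose $G$ has two sites more than $2d'$ apart. With or without ancillas, Problem~\ref{prob} needs $\Omega(1/\eps)$ queries to a unitary and its inverse, and $\Omega(1/\eps^2)$ queries to a channel.
\end{theorem}

\begin{proof}
Let the sites be $v$ and $w$, and put $p=\sin^2\theta=2\eps^2$ with $\theta\in[0,\pi/4]$. Consider the unitary $e^{i\theta Z_vZ_w}$, and the channel that applies $Z_vZ_w$ with probability $p$ and otherwise does nothing. For both, the events $x_v\ne0$ and $x_w\ne0$ coincide and have probability $p$. For a depth-$d'$ circuit they are independent, say with probabilities $a$ and $b$. The squared distance to that circuit is therefore at least
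\[1-\sqrt{(1-p)(1-a)(1-b)}-\sqrt{pab}\ \ge\ 1-\sqrt{1-p}\ \ge\ \eps^2 .\]
So both processes must be distinguished from the identity. With $q$ queries, the unitary changes the final state by at most $q\theta$. The channel acts as the identity on all $q$ queries with probability at least $1-qp$.
\end{proof}

\subsection{$\Omega(n^{1/4})$ Lower Bounds Without a Gap or a Known Graph}

Both bounds use products of small rotations whose angles have matching moments, an approach used for juntas in \cite{BGY}. Take $m$ disjoint sets of qubits, called \emph{gadgets}. On each gadget fix Pauli strings $P_1,\dots,P_t$ and apply $e^{ia_1P_1}\cdots e^{ia_tP_t}$, drawing $a$ independently for different gadgets. In the \emph{sparse} ensemble, one uniformly random coordinate of $a$ is $\pm\sqrt t\,\theta$, with a random sign, and the others are zero. In the \emph{dense} ensemble, $a$ is uniform in $\{\pm\theta\}^t$.

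\begin{lemma}\label{lem:moments}
An algorithm with $q$ queries to $U$ and $U^\dagger$ distinguishes the two ensembles with advantage at most $m(2qt\theta)^4$.
\end{lemma}

\begin{proof}
Change one gadget at a time, and let $f(a)\in[0,1]$ be the acceptance probability as a function of its angles. The function $y\mapsto f(ya)$ is a sum of exponentials with frequencies at most $2q\sum_j|a_j|\le2qt\theta$. By Bernstein's inequality, its fourth derivative is at most $(2qt\theta)^4$. So $f(a)$ differs from its cubic Taylor polynomial at zero by at most $(2qt\theta)^4/24$. The two distributions of $a$ have the same moments up to degree three, so this polynomial has the same mean under both.
\end{proof}

\begin{theorem}\label{thm:gap}
Fix $r\ge1$. On a path, distinguishing unitaries of range $r$ from unitaries that are $1/(40\sqrt r)$-far from every unitary of range $2r-1$ needs $\Omega(n^{1/4})$ queries to $U$ and $U^\dagger$. For $r=1$ this holds even if the former are depth-$1$ circuits.
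\end{theorem}

\begin{proof}
Use $m=\lfloor n/(2r+1)\rfloor$ intervals as gadgets, and number the sites of each from $0$ to $2r$. Let $P_1=Z_0Z_r$, $P_2=X_rX_{2r}$, and $\theta=m^{-1/2}$. Sparse instances have range $r$, and depth $1$ if $r=1$. By Lemma~\ref{lem:moments}, it suffices to show that every dense instance $U$ is far, for large $n$.

Suppose that $V$ has range $2r-1$ and $\dist(U,V)\le1/(40\sqrt r)$. Then $V^\dagger U$ has range less than $4r$, so its influences sum to at most $48r/(1600r)=0.03$ by Lemma~\ref{lem:local}. In some gadget they sum to at most $0.03\,\theta^2$. In that gadget put
\[A_U=UX_0U^\dagger-X_0,\qquad B_U=UZ_{2r}U^\dagger-Z_{2r},\]
and define $A_V,B_V$ in the same way. By \eqref{eq:inf}, both $\|A_U-A_V\|$ and $\|B_U-B_V\|$ are at most $\theta/2$.

Since $V$ has range $2r-1$, each of $VX_0V^\dagger$ and $X_0$ commutes with each of $VZ_{2r}V^\dagger$ and $Z_{2r}$. Hence $[A_V,B_V]=0$. On the other hand, $A_U=\pm2\theta Y_0Z_r+O(\theta^2)$ and $B_U=\pm2\theta X_rY_{2r}+O(\theta^2)$. Using $\|xy\|_1\le\|x\|\|y\|$,
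\[8\theta^2-O(\theta^3)\le\|[A_U,B_U]\|_1\le2\|A_U-A_V\|\|B_U\|+2\|A_V\|\|B_U-B_V\|\le4.5\,\theta^2+O(\theta^3).\]
This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:unknown}
Let $G$ be the complete graph, $d=1$, and $\eps=1/10$. For every constant $d'$, Problem~\ref{prob} needs $\Omega(n^{1/4})$ queries to $U$ and $U^\dagger$, with or without ancillas.
\end{theorem}

\begin{proof}
Let $t=2\cdot4^{d'}$. The gadgets are $m=\lfloor n/(t+1)\rfloor$ stars with $t$ leaves, and the strings $P_j$ are the operators $Z_vZ_w$ on their edges. Put $\theta=(mt)^{-1/2}$. Sparse instances have depth $1$. By Lemma~\ref{lem:moments}, it again suffices to show that dense instances are far.

The Pauli sample of a dense instance selects each edge independently with probability $\sin^2\theta$. So its support is empty with probability $1/e+o(1)$, and is a single uniformly random edge with probability $1/e+o(1)$.

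Now consider a depth-$d'$ circuit, possibly with ancillas, and let $p_v=\Pr[x_v\ne0]$ for its Pauli sample. The backward cone of each site meets at most $4^{d'}$ backward cones. If $\sum_vp_v\ge n^{1/4}$, then some family of sites with disjoint cones has total mass $\Omega(n^{1/4})$. In that case the support is empty with probability $o(1)$.

Otherwise at most $n^{3/4}$ sites have $p_v>n^{-1/2}$. Call an edge from a center $v$ to a leaf $w$ \emph{good} if $p_v\le n^{-1/2}$ and the two cones are disjoint. At least a $1/2-o(1)$ fraction of the edges are good. For the circuit, the support is a good edge with probability at most $\sum_{\text{good }vw}p_vp_w\le n^{-1/4}$.

In both cases the two Pauli samples have total variation distance at least $1/(2e)-o(1)$. This exceeds $\sqrt2/10$ for large $n$, so the processes are more than $1/10$ apart.
\end{proof}

\begin{thebibliography}{GNVW12}
\bibitem[ANW11]{ANW} P.~Arrighi, V.~Nesme, and R.~Werner. Unitarity plus causality implies localizability. \emph{J. Comput. Syst. Sci.}, 77(2), 2011.
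\bibitem[BGY26]{BGY} J.~Bao, M.~Gao, and P.~Yao. Optimal quantum junta testing. arXiv:2609.37926, 2026.
\bibitem[BHMT02]{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.}, 305, 2002.
\bibitem[CNY23]{CNY} T.~Chen, S.~Nadimpalli, and H.~Yuen. Testing and learning quantum juntas nearly optimally. In \emph{SODA}, 2023. arXiv:2207.05898.
\bibitem[GNVW12]{GNVW} D.~Gross, V.~Nesme, H.~Vogts, and R.~Werner. Index theory of one dimensional quantum walks and cellular automata. \emph{Commun. Math. Phys.}, 310, 2012.
\bibitem[HLB+24]{HLB} H.-Y.~Huang, Y.~Liu, M.~Broughton, I.~Kim, A.~Anshu, Z.~Landau, and J.~McClean. Learning shallow quantum circuits. In \emph{STOC}, 2024. arXiv:2401.10095.
\bibitem[HM13]{HM} A.~Harrow and A.~Montanaro. Testing product states, quantum Merlin--Arthur games and tensor optimization. \emph{J. ACM}, 60(1), 2013.
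\bibitem[Joh88]{Johnson} B.~E.~Johnson. Approximately multiplicative maps between Banach algebras. \emph{J. London Math. Soc.}, 37, 1988.
\bibitem[Kit24]{Kitaev} A.~Kitaev. Almost-idempotent quantum channels and approximate $C^*$-algebras. Preprint, 2024.
\bibitem[MO10]{MO} A.~Montanaro and T.~Osborne. Quantum Boolean functions. \emph{Chicago J. Theor. Comput. Sci.}, 2010.
\bibitem[OW15]{OW} R.~O'Donnell and J.~Wright. Quantum spectrum testing. In \emph{STOC}, 2015.
\bibitem[RWW22]{RWW} D.~Ranard, M.~Walter, and F.~Witteveen. A converse to Lieb--Robinson bounds in one dimension using index theory. \emph{Ann. Henri Poincar\'e}, 23, 2022.
\bibitem[SHH24]{SHH} T.~Schuster, J.~Haferkamp, and H.-Y.~Huang. Random unitaries in extremely low depth. arXiv:2407.07754, 2024.
\bibitem[SW22]{SW} M.~Soleimanifar and J.~Wright. Testing matrix product states. In \emph{SODA}, 2022.
\bibitem[Wan11]{Wang} G.~Wang. Property testing of unitary operators. \emph{Phys. Rev. A}, 84, 2011. arXiv:1110.1133.
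\end{thebibliography}

\end{document}
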